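\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\It}{\mathcal{I}_t}
\newcommand{\Il}{\mathcal{I}^{\mathrm{lin}}_t}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\bal}{\pi^{\mathrm{bal}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rate}{rate}

\begin{document}

\title{Sampling by the Forecast-Revision Scale: The Cost--Accuracy Frontier for
L\'evy Signals, a Constant-Factor Rule, and Limits of Thresholding}
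\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{conditional forecast-revision scale} $\It$ of Foo and Chang is the
root-mean-square change that one more observation would make to a forecast. It
was proposed partly as a guide to spending a sampling budget. We determine how
far it serves that purpose when a scalar signal of known law is observed in
Gaussian noise at adaptively chosen times, each observation has a price, and
errors are squared. For every L\'evy signal of finite variance we find the
optimal long-run cost up to universal constant factors. The formula contains the
Shannon entropy of the order of magnitude of a jump. A rule with no tuning
parameter attains this cost within a universal factor. It uses only the
\emph{linear part} of the revision or, equivalently, the posterior variance. The
same guarantee holds for every irreducible finite-state Markov chain with
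distinct levels once the price is below a chain-dependent bound, with a factor
independent of the number of states. Two natural alternatives lose unbounded
factors on L\'evy signals: schedules that ignore the data, and thresholding
$\It$ itself, even with the best threshold.
\end{abstract}

\section{Introduction}

When is the next observation worth its price? Foo and Chang \cite{FC} study the
conditional forecast-revision scale $\It$, whose square is the expected fall in
squared prediction error produced by one observation. They name the allocation
of scarce sampling effort as a reason to want it, and then compare ways of
estimating it. Their work leaves open whether a forecaster who knew $\It$ could
use it to sample well.

Two obstacles stand in the way. The scale is myopic, whereas an observation
affects every later forecast and every later sampling decision. Also, for a
general non-Gaussian signal the optimal policy solves a control problem whose
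state is a whole posterior distribution, so there is no explicit optimum to
compare with.

We study the question for a latent level observed in Gaussian noise. Our main
class is that of all L\'evy signals with finite variance. It is the local-level
model with arbitrary increments, and it includes diffusion, rare level shifts,
and jumps on infinitely many scales. A \emph{universal} constant depends on
neither the signal, the noise level nor the price.

We make four contributions. First, we find the sampling rate needed for a given
accuracy, up to universal constants in both, for every signal in this class
(Theorem~\ref{thm:frontier}). The lower bound covers all adaptive policies.
Second, we show that a simple rule is within a universal factor of the optimum:
observe whenever the posterior variance, integrated since the last observation,
reaches the price (Theorem~\ref{thm:rule}). The posterior variance is a monotone
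function of the linear part of $\It$. Using an estimate of it adds at most three
times the mean absolute estimation error to our cost bound. Third, we prove the
universal-factor guarantee for finite-state Markov signals with distinct levels
at small prices (Theorem~\ref{thm:chain}). Fourth, we show that fixed schedules
have no such guarantee (Proposition~\ref{prop:fixed}), and neither do thresholds
on the exact $\It$ (Theorem~\ref{thm:exact}). The exact one-step value of an
observation can thus be a much worse sampling index than its linear
approximation.

\subsection{Related work and positioning}

In linear Gaussian models the posterior variance does not depend on the observed
values, and scheduling is a deterministic problem \cite{MPD}. Dance and Silander
\cite{DS} proved that variance thresholds are exactly optimal for scalar Gaussian
models in discrete time. For a single change of known size, adaptive sampling has
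been studied in quickest detection \cite{Assaf,BV,DSh}, where the idea of
sampling faster on suspicion is well established. The logarithmic penalty for
filtering a slow Markov chain at a fixed rate is also known \cite{KZ}. Other
results assume that the sampler sees the signal \cite{SPU,RT}, or that an
observation reveals the state exactly \cite{GMS}. Recent variance-based labelling
rules \cite{ZC,SKA} estimate a fixed quantity and do not track a moving one.

Several ingredients have precedents. Balancing two costs is standard in online
algorithms and inventory control \cite{DGS,LPRS}. Our upper bound compares nested
windows as in Lepski's method \cite{Lep}, with boundaries of the kind used by
Robbins \cite{Rob}. The price of an unknown effect size in sequential testing
goes back to Farrell \cite{Far}, and an entropy over dyadic scales appears in
best-arm identification \cite{CLQ}. The jump functional in
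Proposition~\ref{prop:fixed} occurs in the coding complexity of L\'evy processes
\cite{AD}. To our knowledge, neither the adaptive frontier nor a policy with a
universal guarantee was known for noisily observed L\'evy signals.

Section~\ref{sec:scale} sets up the problem, Section~\ref{sec:rules} gives the
results, and Section~\ref{sec:examples} works out examples. The longer proofs are
in Appendix~\ref{app}.

\section{The Revision Scale Under Costly Sampling}
\label{sec:scale}

Except in Theorem~\ref{thm:chain}, the signal $(\theta_t)_{t\ge0}$ is a L\'evy
process started at zero, with Gaussian variance coefficient $g^2$, L\'evy measure
$\nu$, and
\[
 0<s^2:=\Var\theta_1=g^2+\int x^2\,\nu(dx)<\infty .
\]
Its law is known. The observations are $X_k=\theta_{t_k}+\sigma\varepsilon_k$,
where $\sigma>0$ and the $\varepsilon_k$ are independent standard normal
variables, independent of $\theta$.

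A \emph{policy} $\pi$ starts from $t_0=0$ and chooses $t_{k+1}\in[t_k,\infty]$
measurably with respect to $\G_k$, the $\sigma$-field generated by
$X_1,\dots,X_k$ and an independent random seed. Repeated observations at one
instant are allowed. Let $N_t$ count the observations up to time $t$. The policy
is \emph{admissible} if $\E N_t<\infty$ for all $t$. Write $\F_t=\G_{N_t}$ and
\[
 \hat\theta_t=\E[\theta_t\mid\F_t],\qquad V_t=\Var(\theta_t\mid\F_t),\qquad
 W_k=\Var(\theta_{t_k}\mid\G_{k-1}).
\]
Thus $W_k$ is the variance just before observation $k$, and $V_t$ grows at rate
$s^2$ between observations. The best forecast of a new observation at time $t$
has conditional mean squared error $\sigma^2+V_t$. We count only the avoidable
part $V_t$. For a price $c>0$, put
\[
 \err(\pi)=\limsup_{T\to\infty}\frac1T\,\E\!\int_0^TV_t\,dt,\qquad
 \rate(\pi)=\limsup_{T\to\infty}\frac{\E N_T}{T},\qquad
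 J(\pi)=\err(\pi)+c\rate(\pi).
\]
Let $J^*$ be the infimum of $J$ over admissible policies.

\begin{definition}[Revision scale and its linear part]
A prospective observation $X=\theta_t+\sigma\varepsilon$ would revise the
forecast by $\E[\theta_t\mid\F_t,X]-\hat\theta_t$. The scale $\It$ is the
root mean square of this revision given $\F_t$. Its \emph{linear part} $\Il$ is
the conditional root mean square of the projection of the revision on the
innovation $X-\hat\theta_t$.
\end{definition}

For a L\'evy signal the forecasts of all later observations are revised by the
same amount, so $\It$ is the scale of \cite{FC}.

\begin{proposition}[Two basic facts]
\label{prop:basic}
We have
\begin{equation}
 \Il=\frac{V_t}{\sqrt{V_t+\sigma^2}}\le\It ,
 \label{eq:lin}
\end{equation}
with equality when the posterior is Gaussian. If $\mathcal I_{(k)}$ denotes the
scale just before observation $k$, then $\E\sum_{k\le N_T}\mathcal I_{(k)}^2\le s^2T$.
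\end{proposition}

\begin{proof}
Given $\F_t$, the revision has covariance $V_t$ with $X$, and $X$ has variance
$V_t+\sigma^2$. This gives \eqref{eq:lin}. A Gaussian posterior makes the
revision linear. Finally, the revisions up to time $T$ are the increments of the
martingale $k\mapsto\E[\theta_T\mid\G_{k\wedge N_T}]$, whose variance is at most
$s^2T$.
\end{proof}

By \eqref{eq:lin}, a threshold on $\Il$ is the same as a threshold on $V_t$.

\section{Sampling Rules and Their Limits}
\label{sec:rules}

\subsection{The cost--accuracy frontier}

\begin{definition}[Required rate]
\label{def:R}
Fix $\delta>0$ and put $x_j=2^j\delta$ for $j\ge0$. A jump $x$ is \emph{large} if
$|x|>\delta$, and lies in \emph{shell} $j$ if $x_j<|x|\le2x_j$. Let $\lambda_j$
be the $\nu$-measure of shell $j$, and set
\[
 \lambda=\sum_j\lambda_j,\qquad a=g^2+\int_{|x|\le\delta}x^2\,\nu(dx),\qquad
 H=\sum_{j:\lambda_j>0}\lambda_j\Bigl(1+\log\frac{\lambda}{\lambda_j}\Bigr),
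\]
\[
 R(\delta)=\frac{s^2}{\delta^2}+\frac{\sigma^2a}{\delta^4}+\frac{\sigma^2H}{\delta^2}.
\]
\end{definition}

The first term of $R$ is needed even without noise. The second pays for averaging
out noise while small increments accumulate. The third pays for noticing large
jumps: $H$ is their rate, multiplied by one plus the entropy of the shell in
which a jump falls.

\begin{theorem}[Frontier]
\label{thm:frontier}
There are universal constants $A,\kappa>0$ such that, for every L\'evy signal of
finite variance and all $\sigma,\delta>0$:

\emph{(i)} Every policy, admissible or not, satisfies
\[
 \E\,\#\{k:t_k\le T,\ W_k\ge A\delta^2\}\le A\bigl(1+\sigma^2/\delta^2+R(\delta)T\bigr)
 \qquad\text{for all }T>0.
\]

\emph{(ii)} Every admissible policy with $\err(\pi)<\kappa\delta^2$ has
$\rate(\pi)\ge\kappa R(\delta)$.
\end{theorem}

Part (i) says that no policy can make many observations while its uncertainty is
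high. Because it holds for all policies, we can analyse a rule without solving
for its posterior.

\begin{corollary}[Thresholds on the linear part]
\label{cor:threshold}
For every admissible policy $\pi$ with $0<\err(\pi)<\infty$, some threshold rule
on $\Il$ has error at most $(2A/\kappa)\err(\pi)$ and rate at most
$(A/\kappa)\rate(\pi)$.
\end{corollary}

\begin{proof}
Take $\delta^2=2\err(\pi)/\kappa$ and observe whenever $V_t\ge A\delta^2$. By (i)
this rule is admissible with rate at most $AR(\delta)$. Its error is at most
$A\delta^2$. By (ii), $R(\delta)\le\rate(\pi)/\kappa$.
\end{proof}

\subsection{A rule without tuning}

\begin{definition}[Balanced rule]
The policy $\bal$ chooses $t_{k+1}$ so that $\int_{t_k}^{t_{k+1}}V_t\,dt=c$. For a
L\'evy signal with variance $P$ just after observation $k$, this gives
\[
 t_{k+1}-t_k=\frac{2c}{P+\sqrt{P^2+2cs^2}} .
\]
\end{definition}

Its sampling intensity $V_t/c$ is proportional to $\Il$ times the predictive
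standard deviation.

\begin{theorem}[Universal guarantee]
\label{thm:rule}
There is a universal $C$ such that, for every L\'evy signal of finite variance
and all $\sigma,c>0$, the balanced rule is admissible and
\[
 C^{-1}\inf_{\delta>0}\{\delta^2+cR(\delta)\}\le J^*\le J(\bal)\le
 C\inf_{\delta>0}\{\delta^2+cR(\delta)\}.
\]
Suppose the rule is run with a nonnegative estimate $\hat V_t$, computed from the
past observations, in place of $V_t$. If the resulting policy $\hat\pi$ is
admissible, then
\[
 J(\hat\pi)\le C^2J^*+3\limsup_{T\to\infty}\frac1T\,\E\!\int_0^T|\hat V_t-V_t|\,dt ,
\]
where the expectation is taken under $\hat\pi$.
\end{theorem}

\begin{proof}
Fix $\delta$. Let $N^+$ be the count in Theorem~\ref{thm:frontier}(i), and let
$\mathcal E=\int_0^T|\hat V_t-V_t|\,dt$. If $W_k<A\delta^2$, then $V_t<A\delta^2$
throughout the gap before observation $k$. Hence
\[
 cN_T\le cN^++A\delta^2T+\mathcal E,\qquad \int_0^TV_t\,dt\le c(N_T+1)+\mathcal E .
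\]
For $\hat V=V$ the first inequality proves admissibility. Together they give
$J(\hat\pi)\le2A\{\delta^2+cR(\delta)\}+3\limsup\E\mathcal E/T$ for every
$\delta$. Conversely, let $J'>J^*$ and $\delta^2=J'/\kappa$. Applying
Theorem~\ref{thm:frontier}(ii) to a policy of cost below $J'$ gives
$cR(\delta)\le J'/\kappa$. So the infimum is at most $2J^*/\kappa$.
\end{proof}

\subsection{Finite-state signals}

A Markov chain may be calm in one state and restless in another. The balanced
rule adjusts to each state automatically.

\begin{theorem}[Any number of states]
\label{thm:chain}
Let $\theta$ be a stationary irreducible continuous-time Markov chain on a finite
set of at least two real numbers, with invariant law $(\mu_i)$. Fix $\delta$
smaller than every distance between states. Let $\nu_i$ be the measure giving the
rate of jumps of each size from state $i$. Compute $s_i^2$ and $H_i$ from $\nu_i$,
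with $g=0$, and put $D_i=\{c(s_i^2+\sigma^2H_i)\}^{1/2}$. There are a universal
$C$, and a $c_0>0$ depending on the chain, $\sigma$ and $\delta$, such that for
$c<c_0$,
\[
 C^{-1}\sum_i\mu_iD_i\le J^*\le J(\bal)\le C\sum_i\mu_iD_i .
\]
\end{theorem}

Rescaling time shows that a small price is equivalent to slow switching at a
fixed price.

\subsection{Two rules that fall short}

\begin{proposition}[Fixed schedules]
\label{prop:fixed}
There is a universal $\kappa>0$ with the following property for L\'evy signals of
finite variance. If the times of an admissible policy depend only on its seed,
and $\err(\pi)<\kappa\delta^2$, then
$\rate(\pi)\ge\kappa\sigma^2\delta^{-2}\sum_j(j+1)\lambda_j$.
\end{proposition}

A fixed schedule thus pays at least the \emph{mean} of the shell index, where an
adaptive one pays its \emph{entropy}. For a single jump size the entropy is zero,
while the mean diverges as $\delta\downarrow0$.

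Call an admissible policy an \emph{$\mathcal I$-threshold policy} if, for some
$\iota\ge0$, it observes only when $\It\ge\iota$ and waits only when
$\It\le\iota$.

\begin{theorem}[Thresholds on the exact scale]
\label{thm:exact}
For every $K$ there are a compound Poisson signal with two jump sizes and a price
$c$ such that every $\mathcal I$-threshold policy has $J(\pi)\ge KJ^*$.
\end{theorem}

\begin{remark}[Why the exact scale fails]
One observation reveals a rare, very large jump. The chance of such a jump
therefore enters $\It^2$ in full, and grows like a clock. Evidence of a small
jump barely enters $\It^2$, because many observations are needed to confirm it.
The threshold policy follows the clock and samples almost periodically. The
linear part weighs both kinds of uncertainty by the error they cause.
\end{remark}

\section{Worked Examples}
\label{sec:examples}

\subsection{Orders of the optimal cost}

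Table~\ref{tab} evaluates Theorem~\ref{thm:rule} and
Proposition~\ref{prop:fixed}. The first two rows use
$H\le2\sum_j(j+2)\lambda_j$, which follows from \eqref{eq:code} below. The gamma
process has $\nu(dx)=x^{-1}\eu^{-x}dx$ on $(0,\infty)$. It puts comparable mass on
about $\log_2(1/\delta)$ shells, so its entropy is of order $\log\log(1/\delta)$.

\begin{table}[ht]
\centering\small
\caption{Orders as $c\downarrow0$ for a fixed signal and noise level. Here
$\Lambda=\log(1/c)$ and $0<\alpha<2$, and $g=0$ after the first row. Constants
depend on the signal and on $\sigma$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Signal & $a/\delta^2+H$ & $J^*$ & Fixed schedules\\
\midrule
Gaussian part $g>0$ & $\delta^{-2}$ & $c^{1/3}$ & $\ge J^*$\\
L\'evy density $\asymp|x|^{-1-\alpha}$ near $0$ & $\delta^{-\alpha}$ & $c^{2/(4+\alpha)}$ & $\ge J^*$\\
Gamma process & $\log\frac1\delta\,\log\log\frac1\delta$ & $\sqrt{c\Lambda\log\Lambda}$ & $\gtrsim\sqrt c\,\Lambda$\\
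Finitely many jump sizes & $1$ & $\sqrt c$ & $\gtrsim\sqrt{c\Lambda}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion}

\emph{A matched filter cannot make up for a fixed schedule.} The last column of
Table~\ref{tab} already allows the exact Bayes filter. The gaps in its last two
rows come entirely from the timing of observations.

\emph{The scope has limits.} The universal constants from our proofs are large,
and we have not optimised them. The signal is scalar and the noise is Gaussian.
The bound for $\hat V$ accounts for its effect on scheduling; forecasts are still
posterior means under the true law. We do not treat autoregressive or GARCH
signals, finite chains at all prices, or the minimax estimation problem posed in
\cite{FC}.

\section{Conclusion}

For L\'evy signals in Gaussian noise, the optimal trade-off between observations
and squared error is given up to universal constants by $R(\delta)$. One number
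from the posterior suffices to attain it. That number is the linear part of the
forecast-revision scale. Thresholding the exact scale can be worse by an
arbitrarily large factor.

\appendix
\section{Proofs of the Main Results}
\label{app}

Rescale so that $\sigma=1$. The letter $C$ denotes universal constants that may
change from line to line. Subtracting a known linear drift changes no posterior
variance. We may therefore write $\theta=M+S$, where $S$ is the sum of the large
jumps and $M$ is an independent L\'evy martingale with $\E M_t^2=at$ and jumps of
size at most $\delta$. Put $r=R(\delta)$ and $n_0=\lceil\delta^{-2}\rceil$. Since
$\lambda\delta^2\le s^2$, $\lambda\le H$ and $a\le s^2$,
\begin{equation}
 n_0\lambda\le r,\qquad \max\{n_0a,\ s^2,\ H\}\le r\delta^2 .
 \label{eq:r}
\end{equation}
Define
\[
 \ell_j=2+\min\Bigl\{j,\ \inf_{i:\lambda_i>0}\bigl[\log(\lambda/\lambda_i)+|i-j|\bigr]\Bigr\}.
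\]
Summing geometric series gives $\sum_j\eu^{-\ell_j}\le1$. Also
\begin{equation}
 2\le\ell_j\le j+2,\qquad \ell_{j+1}\le2\ell_j,\qquad
 \lambda_j\le\lambda\eu^{2-\ell_j},\qquad \tfrac12H\le\sum_j\lambda_j\ell_j\le2H .
 \label{eq:code}
\end{equation}
The lower bound on the sum uses Gibbs' inequality and $\ell_j\ge2$. In particular
$H<\infty$.

\subsection{Proof of Theorem~\ref{thm:frontier}(i)}
\label{app:upper}

We show that, at a fixed fraction of the observations being counted, the observer
can recognise that a plain window mean is accurate. Unless those observations
are few, this contradicts $W_k\ge A\delta^2$.

Select the observations with $t_k\le T$ and $W_k\ge A\delta^2$, up to an arbitrary
finite maximum number. That maximum is removed at the end by monotone convergence.
Relabel the selected observations as $Y_k=\theta_{\tau_k}+\xi_k$, $1\le k\le N$.
Put $\tau_0=0$. For $k>N$, put $\tau_k=T$ and let $\xi_k$ be fresh standard normal
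variables.

Selection precedes observation. Hence $\xi_k,\xi_{k+1},\dots$ are independent
standard normals given the whole signal, the earlier noise, $\tau_k$ and the
event $\{k\le N\}$. As $k\le N$ implies $k-n_0+1\le N$, every $f\ge0$ satisfies
\begin{equation}
 \E\sum_{k=n_0}^Nf(\xi_{k-n_0+1},\dots,\xi_k)\le\E N\cdot\E f(\xi_1,\dots,\xi_{n_0}).
 \label{eq:wald}
\end{equation}
The $\tau_k$ are also stopping times for the signal's filtration enlarged by the
seed and all the noise. For $n\le n_0\le k$, let $\bar Y_{k,n}$, $\bar\xi_{k,n}$
and $\bar S_{k,n}$ be the averages of $Y_i$, $\xi_i$ and $S_{\tau_i}$ over
$k-n<i\le k$.

\paragraph{Step 1: noise and small increments.}
Define the nonincreasing functions
\[
 b(n)=\inf_{j\ge0}\Bigl\{\frac{x_j}{100}+\frac{100\,\ell_j}{nx_j}\Bigr\},\qquad
 L(n)=1+\log\frac{n_0}{n},\qquad y(n)=\frac{L(n)}{\sqrt n}\qquad(n\le n_0).
\]
Taking the least $j$ with $x_j\ge n^{-1/2}$ shows that $b(n)\le C(\delta+y(n))$.
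By the exponential martingale inequality, a standard Gaussian random walk crosses
the line $n\mapsto un+v$, with $u,v>0$, with probability at most $\eu^{-2uv}$.
Therefore
\begin{equation}
 \Pp\{|\bar\xi_{k,n}|>b(n)\text{ for some }n\le n_0\}\le2\sum_j\eu^{-2\ell_j}<\tfrac13 .
 \label{eq:false}
\end{equation}

Let $\zeta_k=\max_{n\le n_0}(|\bar\xi_{k,n}|-2y(n))_+$. On a block $n'/2<n\le n'$,
with $n'=2^{-i}n_0$, the same crossing inequality gives
$\Pp\{\max_n|\bar\xi_{k,n}|\ge z\}\le2\eu^{-n'z^2/4}$. Integrating above $2y(n')$
and summing over blocks,
\[
 \E\zeta_k^2\le\frac8{n_0}\sum_{i\ge0}2^i\eu^{-(1+i\log2)^2}\le C\delta^2 .
\]

Let $o_k$ be the range of $M_{\tau_i}$ over $k-n_0<i\le k$. Doob's inequality gives
$\E o_k^2\le16a\,\E(\tau_k-\tau_{k-n_0+1})$. By \eqref{eq:r},
$\sum_k\E o_k^2\le16\delta^2rT$. With $z_k=\delta+o_k+\zeta_k$, inequality
\eqref{eq:wald} now yields
\begin{equation}
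 \E\sum_{k=n_0}^Nz_k^2\le C\delta^2(\E N+rT).
 \label{eq:z}
\end{equation}

\paragraph{Step 2: quiet indices.}
Call $k\le N$ \emph{regular} if $\tau_k-\tau_i\le(k-i)/r$ for all $0\le i<k$. The
running minimum of $r\tau_k-k$ falls only at regular indices, and by at most one
each time. It starts at zero and ends at or below $rT-N$. So at most $rT$ indices
are irregular.

Call a regular $k\ge n_0$ \emph{quiet} if
\[
 |\bar Y_{k,n}-\bar Y_{k,n_0}|\le\delta+2b(n)\qquad\text{for all }n\le n_0 .
\]
This test can fail only if $(\tau_{k-n_0+1},\tau_k]$ contains a large jump, or
$o_k>\delta$, or the event in \eqref{eq:false} occurs. The expected numbers of
such indices are at most $n_0\lambda T\le rT$, $16rT$ and $\E N/3$, respectively.
Let
\[
 Q_k=\{k\text{ is quiet},\ k<N,\ \tau_{k+1}-\tau_k\le1/r\}.
\]
Its last condition holds whenever $k+1$ is regular. Hence
\begin{equation}
 \sum_k\Pp(Q_k)\ge\tfrac23\E N-n_0-19rT .
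 \label{eq:many}
\end{equation}

\paragraph{Step 3: the error at quiet indices.}
Put $e_k=\theta_{\tau_k}-\bar Y_{k,n_0}$. We claim that
\begin{equation}
 \E\sum_{k\text{ quiet}}e_k^2\le C\delta^2(\E N+rT).
 \label{eq:quiet}
\end{equation}
For quiet $k$ and $n\le n_0$, there is a universal $C_1\ge1$ such that
\begin{equation}
 |e_k-(S_{\tau_k}-\bar S_{k,n})|\le z_k+2b(n)+|\bar\xi_{k,n}|\le C_1(z_k+y(n)).
 \label{eq:key}
\end{equation}
If $(\tau_{k-n_0+1},\tau_k]$ contains no large jump, take $n=n_0$. Since
$y(n_0)\le\delta$, this gives $|e_k|\le Cz_k$.

Otherwise assign $k$ to the last large jump at or before $\tau_k$. Suppose this
jump has size $x$, lies in shell $j$, and comes a time $h$ after the preceding
large jump, with $h=\infty$ if there is none. Suppose $k$ is the $m$th selected
observation at or after it, so that $1\le m<n_0$. Set
$p=\min\{n_0,\lceil rh\rceil\}$. Regularity places the last $p$ selected
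observations after the preceding jump. Consequently
\[
 S_{\tau_k}-\bar S_{k,m}=0,\qquad
 S_{\tau_k}-\bar S_{k,p}=x(1-m/p)\quad\text{if }m<p .
\]
We sum over the indices assigned to this jump, in three cases.

\emph{(a) $m\ge p/2$.} Taking $n=m$ in \eqref{eq:key} gives
$e_k^2\le C(z_k^2+y(m)^2)$. The terms $y(m)^2$ sum to at most $CL(p)^3$.

\emph{(b) $m<p/2$ and $|x|\le100C_1(z_k+y(p))$.} Taking $n=p$ gives
$e_k^2\le C(z_k^2+y(p)^2)$. The terms $y(p)^2$ sum to at most $L(p)^2$.

\emph{(c) $m<p/2$ and $|x|>100C_1(z_k+y(p))$.} Taking $n=p$ gives
$0.49|x|\le|e_k|\le1.01|x|$. Taking $n=m$ and using shell $j$ in the definition
of $b$, we get
\[
 0.49|x|\le0.03|x|+\frac{400\,\ell_j}{m|x|}+|\bar\xi_{k,m}| .
\]
Thus either $m\le2000\,\ell_j/x^2$ or $|\bar\xi_{k,m}|\ge|x|/4$. Given the signal
and the index of the first selected observation at or after the jump, the noise
variables from that index on are independent standard normals. The expected
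number of indices in this case is therefore at most
\begin{equation}
 \frac{2000\,\ell_j}{x^2}+\sum_{m\ge1}2\eu^{-mx^2/32}\le\frac{C\ell_j}{x^2}.
 \label{eq:delay}
\end{equation}
They contribute at most $C\ell_j$ in expectation.

By \eqref{eq:r}, $L(p)\le1+\log_+(1/(\lambda h))$. Large jumps form a Poisson
process of rate $\lambda$, so the expected sum of $L(p)^3$ over those in $[0,T]$
is at most $C\lambda T$. Apart from the terms $z_k^2$, the three cases therefore
contribute at most $CT\sum_j\lambda_j\ell_j\le C\delta^2rT$. With \eqref{eq:z},
this proves \eqref{eq:quiet}.

\paragraph{Step 4: comparison with the posterior variance.}
The observer knows $Q_k$ and $\bar Y_{k,n_0}$ before selected observation $k+1$.
At that moment the posterior variance is at least $A\delta^2$. Hence
\[
 A\delta^2\,\Pp(Q_k)\le\E[(\theta_{\tau_{k+1}}-\bar Y_{k,n_0})^2;Q_k]
 \le2\E[e_k^2;Q_k]+2\E\Bigl[\sup_{0\le u\le1/r}(\theta_{\tau_k+u}-\theta_{\tau_k})^2;\,k\le N\Bigr].
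\]
Apply the strong Markov property at $\tau_k$. Use Doob's inequality for $M$, and
bound $S$ by the sum of its absolute jumps. The last expectation is then at most
\[
 \bigl(8a/r+2s^2/r+2\lambda s^2/r^2\bigr)\Pp(k\le N)\le12\delta^2\,\Pp(k\le N).
\]
Summing over $k$ and using \eqref{eq:many} and \eqref{eq:quiet},
\[
 \tfrac23\E N\le n_0+19rT+(C/A)(\E N+rT),
\]
where $C$ does not depend on $A$. A large universal $A$ gives the result. \qed

\subsection{The cost of an unnoticed jump}

For a horizon $T$, write $\bar V=T^{-1}\E\int_0^TV_t\,dt$ and $\rho=\E N_T/T$. Let
$N(B)$ be the number of observations in a half-open interval $B$.

We use the following change of measure. Suppose two signal paths agree before $B$
and differ by at most $z$ on $B$. Truncate the observation record at the end of
$B$, or after $\lfloor n\rfloor$ observations in $B$ if that comes first. By the
chain rule, the two laws of the truncated record satisfy
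\begin{equation}
 \mathrm{KL}\le nz^2/2 .
 \label{eq:kl}
\end{equation}
The seed and the record determine the next observation time. They therefore
determine whether $N(B)\le n$ and, if so, $\hat\theta_t$ for every $t\in B$.

\begin{lemma}
\label{lem:jump}
Let $\lambda d\le1$, and let $T$ be a multiple of $2d$. Divide $(0,T]$ into
consecutive pairs $(B^-,B)$ of intervals of length $d$, and choose one pair
uniformly and independently. Let $G$ be an event determined by the pair, the
seed, and the signal and observations before $B$. Suppose $\Pp(G)\ge3/4$ and, for
some $n$ and $j$,
\[
 \beta:=\Pp(G,\ N(B)>n)+\bar V/x_j^2\le10^{-3}\eu^{-8nx_j^2}.
\]
Then
\[
 \frac1T\int_0^T\Pp\{x_j/2\le|\theta_t-\hat\theta_t|\le5x_j/2\}\,dt\ge\frac{\lambda_jd}{44}.
\]
\end{lemma}

\begin{proof}
We may assume $\lambda_j>0$. Choose $t$ uniformly in the second half of $B$. Such
times fill a quarter of $(0,T]$. Let $O$ be the event that $B$ contains exactly
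one large jump, and that this jump lies in shell $j$ and in the first half of
$B$. On $G$, given the past,
\begin{equation}
 \Pp(O\mid\text{past})\ge\frac{\lambda_jd}{2\eu},\qquad
 \Pp(\text{no large jump in }B\mid\text{past})\ge\frac1\eu .
 \label{eq:onejump}
\end{equation}

Define $P^1$ by keeping the law of the past and, on $G$, conditioning the
continuation on $O$. Let $\theta^0$ be the path with that jump removed; off $G$,
put $\theta^0=\theta$. Define $P^0$ in the same way, but generate the
observations from $\theta^0$. On $G$, and up to the end of $B$, the path
$\theta^0$ continues the past conditionally on having no large jump in $B$. Put
\[
 F=G\cap\bigl(\{N(B)>n\}\cup\{N(B)\le n,\ |\hat\theta_t-\theta_t^0|>x_j/2\}\bigr).
\]
By \eqref{eq:onejump} and Chebyshev's inequality,
$P^0(F)\le16\eu\beta\le\eu^{-8nx_j^2}/16$. The event $F$ depends on the
observations only through the truncated record. By \eqref{eq:kl} and data
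processing,
\[
 P^1(F)\log\frac1{P^0(F)}\le2nx_j^2+\log2 .
\]
So $P^1(F)\le1/4$ and $P^1(G\setminus F)\ge1/2$. On $G\setminus F$ the error lies
in the stated band. The time average is thus at least
$\frac14\cdot\frac{\lambda_jd}{2\eu}\cdot\frac12\ge\lambda_jd/44$.
\end{proof}

A given error lies in at most three of these bands. If the lemma applies, with
lengths $d_j$, to every $j$ in a set $\mathcal J$, then
\begin{equation}
 \bar V\ge C^{-1}\sum_{j\in\mathcal J}\lambda_jd_jx_j^2 .
 \label{eq:sum}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:frontier}(ii) and Proposition~\ref{prop:fixed}}
\label{app:lower}

Suppose (ii) fails. Then $\bar V\le\kappa\delta^2$ and $\rho\le\kappa r$ for all
large $T$. One of $s^2$, $a/\delta^2$ and $H$ is at least $r\delta^2/3$. Each case
gives a contradiction when $\kappa$ is a small universal constant.

\paragraph{Case 1: $s^2\ge r\delta^2/3$.}
Choose $t$ uniformly in $[1/r,T]$, with $T\ge2/r$. With probability at least
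$1-2\kappa$ there is no observation in $(t-1/r,t]$. This event, and
$\hat\theta_t$ on it, are determined at time $t-1/r$. Hence
$2\bar V\ge(1-2\kappa)s^2/r$, a contradiction.

\paragraph{Case 2: $a/\delta^2\ge r\delta^2/3$.}
Put $d=\delta^2/a$ and $n=10^{-3}\delta^{-2}$. Choose $t$ uniformly in $[d,T]$,
with $T\ge2d$, and let $B=(t-d,t]$. Since $rd\le3\delta^{-2}$, the event
\[
 \{N(B)\le n,\ |\hat\theta_t-\theta_t|\le\delta/2\}
\]
has probability at least $1-C\kappa$.

Obtain $\theta'$ by resampling the increments of $M$ on $B$ independently. Doob's
inequality gives $\E\sup_B|\theta-\theta'|^2\le8\delta^2$. Consider the joint law
of both paths and the truncated record. By \eqref{eq:kl} and Pinsker's
inequality, generating the record from $\theta'$ changes this law by at most
$0.045$ in total variation. By symmetry, the displayed event with $\theta'_t$ in
place of $\theta_t$ has probability at least $0.955-C\kappa$. Thus
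$Z=\theta_t-\theta'_t$ satisfies $\Pp(|Z|>\delta)\le0.045+C\kappa$.

However, $\E Z^2=2\delta^2$, and the bound on the jumps of $M$ gives
$\E Z^4\le14\delta^4$. The Paley--Zygmund inequality gives
$\Pp(|Z|>\delta)\ge1/14$, a contradiction.

\paragraph{Case 3: $H\ge r\delta^2/3$.}
We show that a policy cannot afford frequent bursts of sampling on all time
scales at once. Let $d_j$ be the largest integer power of two not exceeding
$\ell_j/(64rx_j^2)$. By \eqref{eq:code}, $d_{j+1}\le d_j/2$ and $\lambda d_j\le1$.
Take $T$ to be a multiple of $2d_0$. In Lemma~\ref{lem:jump} use
\[
 d=d_j,\qquad n=4rd_j,\qquad G=\{N(B^-)\le rd_j\}.
\]
Then $\Pp(G)\ge1-2\kappa$ and $8nx_j^2\le\ell_j/2$. Let $\beta_j$ be the
corresponding value of $\beta$.

Let $\phi(d)$ be the average of $\E\sqrt{N(B)/(rd)}$ over all intervals $B$ in the
partition of $(0,T]$ into lengths $d$. Concavity gives
$0\le\phi(d)\le\phi(2d)\le\sqrt\kappa$ for dyadic $d\le d_0$. For $0\le u\le1$ and
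$v\ge4$,
\[
 \sqrt{(u+v)/2}-\tfrac12(\sqrt u+\sqrt v)\ge\sqrt{2.5}-1.5>0.08 .
\]
Hence $\phi(2d_j)-\phi(d_j)\ge0.08\,\Pp(G,\ N(B)>4rd_j)$. The $d_j$ are distinct,
so these differences sum to at most $\sqrt\kappa$. Since
$\bar V/x_j^2\le\kappa4^{-j}$, we obtain
\[
 \sum_j\beta_j\le15\sqrt\kappa .
\]

The lemma applies on $\mathcal J=\{j:\beta_j\le10^{-3}\eu^{-\ell_j/2}\}$. For
$j\notin\mathcal J$, \eqref{eq:code} gives
\[
 \lambda_j\ell_j\le\lambda\eu^{2-\ell_j/2}\le C\lambda\beta_j .
\]
These shells contribute at most $C\sqrt\kappa\,H$ to $\sum_j\lambda_j\ell_j$. For
small $\kappa$ we therefore have $\sum_{\mathcal J}\lambda_j\ell_j\ge H/4$. Now
\eqref{eq:sum} gives $\bar V\ge H/(Cr)$, a contradiction. \qed

\paragraph{Proof of Proposition~\ref{prop:fixed}.}
We may assume $\lambda>0$. Redefine $r=\delta^{-2}\sum_j(j+1)\lambda_j$, and
suppose $\bar V\le\kappa\delta^2$ and $\rho\le\kappa r$ for large $T$. Let $d_j$
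be the largest integer power of two not exceeding $(j+1)/(8rx_j^2)$, so that
$\lambda d_j\le1$. Take $n=rd_j$ and $G=\{N(B)\le n\}$. This event is determined
by the pair and the seed, and has probability at least $1-2\kappa$. For small
$\kappa$,
\[
 \beta\le\kappa4^{-j}\le10^{-3}\eu^{-(j+1)}\le10^{-3}\eu^{-8nx_j^2}.
\]
So the lemma applies to every shell. By \eqref{eq:sum}, $\bar V\ge\delta^2/C$, a
contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:chain}}

Put $r_i=D_i/c$, so that $r_iD_i=s_i^2+H_i$. Here $O(\cdot)$ may depend on the
chain and on $\delta$, and $o(\cdot)$ refers to $c\downarrow0$. When treating
state $i$, compute $\lambda_j$, $\ell_j$ and $b$ from $\nu_i$. Every jump is large.

\paragraph{Lower bound.}
Divide time into blocks whose common length is a power of two of order $\sqrt c$.
Take it to be at least $2/r_i$, and at least twice the $d_0$ of Case~3 with
$r=r_i$, for every $i$. Choose a block uniformly from a long horizon, and
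condition on the signal being in state $i$ at its start. Let $\bar V$ and $\rho$
be the conditional error and sampling rate on the block. Suppose that
$\bar V\le\kappa D_i$ and $\rho\le\kappa r_i$.

The signal remains at $i$ throughout the block with probability $1-o(1)$. Its
variance a time $1/r_i$ after a visit to $i$ is $(1+o(1))s_i^2/r_i$. The argument
of Case~1 thus gives $\bar V\ge s_i^2/(Cr_i)$.

In Case~3, intersect $G$ with the event that the signal is at $i$ when $B$
begins. Then $\Pp(G)\ge3/4$ and \eqref{eq:onejump} hold for small $c$. Removing
the single jump leaves the path with no jump in $B$. These are the only
properties of the signal used in Lemma~\ref{lem:jump}. Also $D_i\le\delta^2$ and
$\lambda\le r_iD_i$, so the other estimates of Case~3 are unchanged. They give
$\bar V\ge H_i/(Cr_i)$.

The two bounds imply $\bar V\ge D_i/C$, a contradiction for small universal
$\kappa$. Hence $\bar V+c\rho\ge\kappa D_i$. Averaging over $i$ proves the lower
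bound.

\paragraph{Upper bound.}
The balanced rule has $J\le2c\rate$, so it suffices to count its observations. We
may first stop it after a fixed number of them and then let that number grow. Fix
a small $\eta>0$ depending on the chain, and then take $c$ small.

The variance a time $u$ after an observation is at least a chain-dependent
multiple of $\min\{u,1\}$. Hence every gap has length $O(\sqrt c)$. During a gap,
posterior probabilities change by $o(1)$ and none falls by half. In particular,
$V_t\le2W_k$ in the gap before observation $k$.

Give an observation \emph{type} $i$ if state $i$ has posterior probability at
least $1-\eta$ just before it. By \eqref{eq:lin}, an untyped observation has
$\mathcal I_{(k)}$ bounded below independently of $c$. The bounded process
$\hat\theta_t^2$ has a bounded derivative between observations, and rises by
$\mathcal I_{(k)}^2$ in conditional mean at each one. Thus
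$\E\sum_{k\le N_T}\mathcal I_{(k)}^2=O(1+T)$, and untyped observations cost
$o(\sqrt c)$ per unit time.

In a gap ending in an observation of type $i$, state $i$ has posterior
probability at least $1/2$. Such gaps have total expected length at most
$2\mu_iT$. Observations of type $i$ with $W_k<AD_i$ therefore cost at most
$4A\mu_iD_iT$, where $A$ is a large universal constant.

Select the remaining observations of type $i$, with the notation of
Section~\ref{app:upper}. Now put $n_0=\lceil c^{-1/4}\rceil$, and call $k\ge n_0$
quiet if $|\bar Y_{k,n}-i|\le b(n)$ for all $n\le n_0$. Put
$e_k=\theta_{\tau_k}-i$. Below we omit terms that do not grow with $T$.

\emph{Counting.} The test can fail only if $\theta_{\tau_k}\ne i$, the window
contains a jump, or the event in \eqref{eq:false} occurs. This accounts for at
most $(\eta+1/3)\E N+O(n_0T)$ indices, and $n_0=o(r_i)$. The times $\tau_{k+1}$
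with $\tau_{k+1}-\tau_k>1/r_i$ are $1/r_i$ apart. With conditional probability at
least $1/2$, each is followed by a stay in $i$ of length $1/r_i$. Their expected
number is thus at most $2\mu_ir_iT$. Defining $Q_k$ as before with $r=r_i$, we get
\[
 \sum_k\Pp(Q_k)\ge\tfrac12\E N-3\mu_ir_iT .
\]

\emph{Error.} Suppose $k$ is quiet and $e_k=x\ne0$ lies in shell $j$. Suppose $k$
is the $m$th selected observation of the current sojourn. If $m\ge n_0$, then
$|\bar\xi_{k,n_0}|\ge\delta/2$. By \eqref{eq:wald}, such indices contribute
$o(D_i)\E N$ to the squared error. If $m<n_0$, then
$|x|\le b(m)+|\bar\xi_{k,m}|$. By \eqref{eq:delay}, each sojourn containing a
selected observation contributes at most $C\ell_j$ in conditional mean. Sojourns
entered directly from $i$ therefore contribute at most $C\mu_iH_iT$.

To count the other sojourns, divide time into cells of length $\sqrt\eta$. A cell
can contain a selected observation from such a sojourn in only two ways. Either
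the signal differs from $i$ at the cell's first selected observation, which has
probability at most $\eta$, or the cell contains at least two jumps. Jump rates
are bounded, so the expected number of these sojourns is $O(\eta)$ per cell. They
contribute $O(\sqrt\eta)T\le\mu_iH_iT$. Altogether,
\[
 \E\sum_{k\text{ quiet}}e_k^2\le D_i\E N+C\mu_iH_iT .
\]

\emph{Comparison.} Given $k\le N$, the expectation of
$\sup_{u\le1/r_i}(\theta_{\tau_k+u}-\theta_{\tau_k})^2$ is at most
$(s_i^2+O(\eta)+o(1))/r_i\le2D_i$. Step~4, with the estimate $i$ in place of the
window mean, gives
\[
 AD_i\bigl(\tfrac12\E N-3\mu_ir_iT\bigr)\le6D_i\E N+C\mu_iH_iT .
\]
For $A\ge24$ this implies $c\,\E N\le C\mu_iD_iT$. Summing over $i$ completes the
proof. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Take jumps of size $x$ at rate $1$ and jumps of size $w$ at rate $w^{-2}$, so that
$s^2=1+x^2$. Given $K\ge1$, we choose $x$ small, then $c$ small, then $w$ large.
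For $\delta=c^{1/4}<x$ we have $a=0$ and $H\le2(1+\log2)$.
Theorem~\ref{thm:rule} gives $J^*\le C\sqrt c$. It therefore suffices to rule out
an $\mathcal I$-threshold policy with $J<K\sqrt c$. Such a policy would have
$\bar V\le K\sqrt c$ and $\rho\le K/\sqrt c$ for all large $T$.

\paragraph{Step 1: the threshold is small.}
Since $V_t\ge t-t_{N_t}$, the Cauchy--Schwarz and Jensen inequalities give
$\bar V\ge T/\{2(\E N_T+1)\}$. Hence $\rho\ge1/(3K\sqrt c)$ for large $T$.
Proposition~\ref{prop:basic} gives
\begin{equation}
 \iota^2\rho\le1+x^2 .
 \label{eq:budget}
\end{equation}
Thus $\iota^2\le6K\sqrt c\le1$. While the policy waits, \eqref{eq:lin} implies
$V_t\le2$, and so $u:=t-t_{N_t}\le2$.

\paragraph{Step 2: the exact scale contains a clock.}
Condition on $\F_t$ at a time when the policy waits. Put $Z=\theta_t-\hat\theta_t$
and $Y=Z+\varepsilon$. Estimating $Z$ by $Y\mathbf 1\{|Y|>w/2\}$ shows that
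\[
 \It^2\ge\E[Z^2-\varepsilon^2;\ |Y|>w/2].
\]
By the Cauchy--Schwarz and Chebyshev inequalities, the negative term is at most
$6/w$. Write $Z=Z'+w(\Pi-u/w^2)$, where $\Pi$ counts the jumps of size $w$ since
the last observation. It is Poisson with mean $u/w^2$ and independent of $Z'$,
and $\E Z'^2\le2$. As $w\to\infty$, the event
$\{\Pi=1,\ |Z'|+|\varepsilon|\le\sqrt w\}$ has probability $(1-o(1))u/w^2$. On it,
$Z^2=(1+o(1))w^2$ and $|Y|>w/2$. Therefore $\It^2\ge u-\eta_w$, for a
deterministic $\eta_w\to0$ that does not depend on $\iota$ or on the history. All
gaps between observations are consequently at most $h:=\iota^2+\eta_w$.

\paragraph{Step 3: sampling is nearly periodic.}
The rate is at least $1/h$, so $h\ge\sqrt c/K$. Choose $w$ with
$\eta_w\le x^2\sqrt c/(2K)$. Then $\iota^2\ge(1-x^2/2)h$. It follows that
$h\le12K\sqrt c$ and, by \eqref{eq:budget}, that $\rho h\le1+3x^2$.

Put $n=\log(1/x)/(2x^2)$ and $d=nh/2$. Every interval of length $d$ contains at
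least $n/2-1$ observations. The mean excess over that number is at most
$3x^2n/2+1$. For the random interval $B$ of Lemma~\ref{lem:jump}, Markov's
inequality gives
\[
 \Pp(N(B)>n)\le6x^2+4/n\le14x^2 .
\]

\paragraph{Step 4: the error is too large.}
Apply Lemma~\ref{lem:jump} with $\delta=x/2$, $j=0$ and $G$ the whole sample
space. For small $c$ we have $\lambda d\le1$ and $\bar V/x_0^2\le x^2$. For small
$x$,
\[
 \beta\le15x^2\le10^{-3}x=10^{-3}\eu^{-8nx_0^2}.
\]
The lemma now gives
\[
 K\sqrt c\ge\bar V\ge\frac{x^2}{16}\cdot\frac d{44}\ge\frac{\sqrt c\,\log(1/x)}{2816\,K}.
\]
This is false once $\log(1/x)>2816K^2$. \qed

\end{document}
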